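# One List Approximates Gaussian Intra-List Distance at Every Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian intra-list distance (GILD), introduced by Ohsaka and Togashi, is a diversity objective whose bandwidth moves it between the average pairwise distance (ILD) and the minimum pairwise distance (dispersion). These two limits can be incompatible, so the choice of bandwidth appears decisive. We ask how well *a single list* can serve *all* bandwidths.

We prove that every finite metric space with at least $k$ points has a $k$-item set that attains a $\frac{5(k-1)}{8k-5}=\frac58-O(\frac1k)$ fraction of the optimal GILD at every bandwidth simultaneously. The same set has this guarantee for every nondecreasing concave function of distance that vanishes at zero. It is found by truncating distances at one calibrated scale and maximizing their average. The best simultaneous factor we know to follow from earlier work is $\frac12$. For metrics of negative type, including Euclidean and Jaccard distances, our factor is attainable in polynomial time up to any fixed additive error. Conversely, no selection can guarantee more than $2\sqrt2-2+O(\frac1k)\approx0.828$, even on the real line.

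## 1 Introduction

A recommender system that diversifies its output must decide what makes a list diverse. Given a distance between items, the usual choice is the average pairwise distance, called *intra-list distance (ILD)*. An alternative is the minimum pairwise distance, called *dispersion*. Ohsaka and Togashi [16] showed that ILD can fill a list with duplicates, while dispersion can ignore distant groups of items. They proposed *Gaussian ILD (GILD)*, which behaves like ILD for a large bandwidth $\sigma$ and like dispersion for a small one.

This leaves the designer with a parameter, and there are three reasons to worry about it:

1. The bandwidth encodes the distance beyond which two items count as entirely different. This distance is rarely known, and it may vary among users.
2. Sets that are optimal at one end of the family can be very poor at the other.
3. The rules proposed in [16] for setting $\sigma$ are heuristic, and they come with no guarantee at other bandwidths.

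We therefore ask: *Is there always one list that is nearly as good as the best list for each bandwidth, and how can we find it?*

### 1.1 Our Contributions

We answer with a rule that needs no tuning (Section 4). Cap all distances at $t$, and choose $t$ so that the best $k$-item set has average capped distance exactly $\frac58t$. In every finite metric space with at least $k$ points, *this set is a $\frac{5(k-1)}{8k-5}$-approximation for every bandwidth at once*, and indeed for every concave objective in the sense of Section 3. The factor exceeds $\frac12$ for all $k\ge3$ and tends to $\frac58$.

We then identify limits as $k\to\infty$. Our analysis of the rule is tight, and no other calibration level guarantees more than $\frac23$. No method whatsoever guarantees more than $2\sqrt2-2$. We do not determine the best possible constant.

Finally, we turn the rule into an algorithm that loses any fixed $\eta>0$ in the factor (Section 5). It runs in polynomial time for metrics of negative type and in quasi-polynomial time for all metrics.

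In summary, *for long lists in a metric space, not knowing the bandwidth costs at most about $37.5\%$ of the optimum, and on some inputs it must cost about $17\%$.*

## 2 Related Work

*Maximizing One Diversity Objective.* Greedy algorithms give a $\frac12$-approximation for ILD [5, 12]. In general metrics, no polynomial-time algorithm achieves a better constant under the Exponential Time Hypothesis (ETH) [9, Theorem 9], although a quasi-polynomial approximation scheme exists [1]. Polynomial-time schemes are known for negative-type distances [7, 8] and doubling metrics [6]. These schemes take one objective as input, and their output depends on it.

*Simultaneous Approximation.* The closest earlier result is the algorithm of Hassin, Rubinstein, and Tamir [12], which repeatedly selects a farthest remaining pair. It only compares distances, so its factor $\frac12$ carries over to all our objectives at once. We know of no better simultaneous guarantee, even with unlimited computation. Anshelevich and Sekar [2] study such ordinal algorithms more broadly.

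Goel and Estrin [10] optimize for all concave costs at once in network design, and our reduction to truncations follows theirs. Han and Anshelevich [11] study the compatibility of max and sum objectives in facility location. Leinster and Meckes [13] prove that one distribution maximizes a whole family of diversity indices. Their similarity kernel is fixed, whereas ours varies.

*Designing Diversity Measures.* Axiomatic work [3, 14] asks which measure should be used. We instead ask how much is lost by not choosing one.

## 3 Preliminaries

*Notations.* Items are elements of $[n]=\{1,\dots,n\}$, the output size is $k\ge2$, and $x_+=\max\{x,0\}$. Throughout, items are located in a metric space with distance $d$. Several items may share a location, but *we assume at least $k$ distinct locations*.

We write $\mu_S$ for the uniform distribution on $S$ and $\delta_x$ for the point mass at $x$. For a symmetric function $W$ on pairs of items, let $W(\alpha,\beta)=\sum_{x,y}\alpha(x)\beta(y)W(x,y)$ and $W(x,\beta)=W(\delta_x,\beta)$.

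*Concave Diversity Objectives.* A *profile* is a nondecreasing concave function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. For a $k$-item set $S$, define
$$
\mathsf{ILD}_\varphi(S)=\binom k2^{-1}\sum_{\{i,j\}\subseteq S}\varphi(d(i,j)),\qquad \mathrm{OPT}_\varphi=\max_{|S|=k}\mathsf{ILD}_\varphi(S).
$$
ILD is the case $\varphi(r)=r$, and $\mathsf{GILD}_\sigma$ is the case $\varphi(r)=\sqrt{2-2e^{-r^2/2\sigma^2}}$.

The latter function is a profile. With $x=r^2/2\sigma^2$, its concavity is equivalent to $(e^x-1)(1-2x)\le x$. This is trivial for $x\ge\frac12$ and otherwise follows from $e^x-1\le x/(1-x)$.

As $\sigma\to\infty$, we have $\sigma\cdot\mathsf{GILD}_\sigma(S)\to\mathsf{ILD}(S)$. As $\sigma\to0$, $\mathsf{GILD}_\sigma(S)/\sqrt2$ tends to the fraction of pairs in $S$ that are not duplicates.

## 4 Simultaneous Guarantees

Section 4.1 describes the selection rule, Section 4.2 states its guarantee and limits, and Section 4.3 discusses what they mean for diversification.

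### 4.1 Our Methodology

**Definition 4.1.** A $k$-item set $S$ is *$\rho$-universal* if $\mathsf{ILD}_\varphi(S)\ge\rho\cdot\mathrm{OPT}_\varphi$ for every profile $\varphi$.

For a scale $t>0$, define
$$
F_t(S)=\binom k2^{-1}\sum_{\{i,j\}\subseteq S}\min\Bigl\{\frac{d(i,j)}t,1\Bigr\},\qquad v(t)=\max_{|S|=k}F_t(S).
$$
The function $v$ is continuous and nonincreasing. It equals $1$ for small $t$ and tends to $0$ as $t\to\infty$, so it takes every value in $(0,1)$.

**Definition 4.2.** For $\theta\in(0,1)$, a $k$-item set $S$ is *$\theta$-calibrated* if $F_t(S)=v(t)=\theta$ for some $t$.

A calibrated set is good at scales finer than $t$ because it already has a $\theta$ fraction of the largest conceivable value. The difficulty lies at coarser scales, since $F_t$ cannot distinguish a distance of $t$ from one of $1000t$.

We exploit the fact that every *unselected* item must be close to a substantial part of the selected set, as otherwise a swap would improve $F_t$. A related use of swaps appears in [1, Lemma 15]. We then apply the weight-shifting argument of Motzkin and Straus [15] to reduce the unselected items of a competing set to at most two reference items. What remains is an inequality on the half-line.

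### 4.2 Our Results

All proofs are given in Appendix A. Let
$$
\rho_k=\frac{5(k-1)}{8k-5}.
$$

**Theorem 4.3.** *For every input satisfying the assumptions of Section 3, every $\frac58$-calibrated set $S$ is $\rho_k$-universal. In particular,*
$$
\mathsf{GILD}_\sigma(S)\ge\rho_k\cdot\max_{|T|=k}\mathsf{GILD}_\sigma(T)\qquad\text{for all }\sigma>0.
$$

***Remark:*** The factor depends neither on the number of items nor on the range of distances. The same set also serves ILD itself and all powers $d^p$ with $0<p<1$.

Some loss is unavoidable, even if we consider only GILD.

**Claim 4.4.** *For every even $k$, there is an input on the real line on which every $k$-item set has ratio at most $2\sqrt2-2+O(\frac1k)$ for some $\mathsf{GILD}_\sigma$. On this input, the corresponding bound is $\frac12+O(\frac1k)$ for every ILD-optimal set and $O(\frac1k)$ for every set with positive dispersion.*

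***Remark:*** Thus neither ILD nor dispersion could replace the calibrated objective in Theorem 4.3. The last bound also shows that dispersion itself cannot be added to the objectives covered by the theorem.

We next examine whether a better analysis or a different level would help.

**Claim 4.5.** *Let $k$ be a multiple of $12$. On some input, every $\frac58$-calibrated set has ratio at most $\frac58+O(\frac1k)$ for some $\mathsf{GILD}_\sigma$. For each fixed $\theta\in(0,1)$, some input has a $\theta$-calibrated set with ratio at most $\frac23+O(\frac1k)$ for some $\mathsf{GILD}_\sigma$.*

***Remark:*** A low level admits too many duplicates. A high level makes the objective blind to differences among long distances. Changing the level can improve the asymptotic guarantee of Theorem 4.3 by at most $\frac1{24}$.

### 4.3 Lessons Learned

- **Pros of calibration:** One optimization protects the list against every choice of bandwidth. The scale is determined by the diversity that the catalog can supply with $k$ items, so no knowledge of the user's scale is required.
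- **Cons of calibration:** The guarantee concerns averages over pairs, and up to $\frac38$ of the selected pairs may be duplicates. By Claim 4.4, any list with a constant simultaneous guarantee must contain duplicates on some inputs.

## 5 Computing a Universal List

A metric has *negative type* if $\sum_{i,j}b_ib_jd(i,j)\le0$ whenever $\sum_ib_i=0$. Euclidean, $\ell_1$, and Jaccard distances are examples. Let $\Delta$ be the ratio of the largest distance to the smallest positive distance. Running times count operations on real numbers, including exponentiation.

**Theorem 5.1.** *Fix $\eta\in(0,\frac18)$. If $d$ has negative type, a $(\rho_k-\eta)$-universal set can be computed deterministically in time $n^{O_\eta(1)}\log(2\Delta)$. For an arbitrary metric, one can be computed in time $n^{O_\eta(\log n)}\log(2\Delta)$.*

***Remark:*** Truncation need not preserve negative type, so the schemes of [7, 8] do not apply directly. We instead approximate the truncated kernel by a signed combination of positive semidefinite kernels. The resulting exponent is large, and we make no claim of practical efficiency. Under ETH, the second running time cannot be made polynomial, because a universal set must in particular approximate ILD [9].

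## 6 Conclusions

Although ILD and dispersion can be incompatible, the Gaussian objectives between them admit a common approximate optimum in every metric space. For large $k$, the best guaranteed factor lies between $\frac58$ and $2\sqrt2-2$. Determining it remains open, as does the question of whether $\frac23$-calibrated sets are always $(\frac23-o(1))$-universal. Our study is theoretical, and an empirical comparison with the bandwidth heuristics of [16] is left for future work.

## A Omitted Proofs in Sections 4 and 5

We first prove an inequality on the half-line, and then lift it to metric spaces. Define $N(u)=u(1-u)$ for $u\le\frac12$ and $N(u)=\frac14$ for $u\ge\frac12$. This function is nondecreasing, and $N(u)\ge u(1-u)$.

**Lemma A.1.** *Let $m:[0,\infty)\to[0,1]$ be nonincreasing with bounded support and $\int_0^1m\le\frac58$. Put $A(r)=1-m(r)$ and $u(r)=m(r+1)$. Suppose that either $h=\frac12$, or $h>\frac12$ and*
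$$
\int_h^{h+1}m\ \ge\ \frac38+\tau,\qquad\text{where }\tau=\int_{h+1}^{h+2}m. \tag{1}
$$
*Then*
$$
J:=\frac23h+2\int_h^\infty N(u(r))\,dr-\frac{16}5\int_0^\infty A(r)u(r)\,dr\ \le\ \frac38 .
$$

*Proof.* Let $\chi(w)=\frac4{25}(w-\frac38)_+$ and $g(w,u)=N(u)-\frac85(1-w)u$. We use two scalar inequalities:
$$
N(u)+\chi(u)\le u\qquad(0\le u\le1), \tag{2}
$$
$$
g(w,u)\le\chi(w)-\chi(u)\qquad(0\le u\le w\le\tfrac58). \tag{3}
$$
Inequality (2) is clear for $u\le\frac38$. For larger $u$, it follows from $N(u)\le\frac58u$ and $\chi(u)\le\frac4{25}u$.

To prove (3) for $u\le\frac38$, note that
$$
g(w,u)=u\bigl(\tfrac85(w-\tfrac38)-u\bigr)\le\tfrac{16}{25}(w-\tfrac38)_+^2\le\chi(w).
$$
For $u>\frac38$, both sides of (3) are affine in $w\in[u,\frac58]$, so we check the endpoints. At $w=u$, the claim is $N(u)\le\frac85u(1-u)$, which holds for $u\le\frac58$. At $w=\frac58$, the left side is $N(u)-\frac35u$. This is nonpositive if $u\ge\frac25$. Otherwise it is at most $\frac1{100}$, while the right side is at least $\frac9{250}$.

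Since $m(r)\le\frac58$ for $r\ge1$, integrating (3) gives
$$
\int_b^\infty g(m(r),u(r))\,dr\le\int_{b-1}^b\chi(u(r))\,dr\qquad(b\ge1). \tag{4}
$$

**Case 1: $h=\frac12$.** Let $w=m(1)$ and $r_0=(\frac58-w)/(1-w)\in[0,1]$. The step function $A^*=(1-w)\mathbf 1_{[r_0,1]}$ has integral $\frac38\le\int_0^1A$. On $[0,1]$, the difference $A-A^*$ is nonnegative before $r_0$ and nonpositive after it. As $u$ is nonincreasing,
$$
\int_0^1(A-A^*)u\ge u(r_0)\int_0^1(A-A^*)\ge0.
$$
Together with (4) for $b=1$, this yields
$$
J\le\frac13+2\int_0^1\Bigl[\mathbf 1_{r\ge1/2}\,N(u)+\chi(u)-\tfrac85A^*u\Bigr]dr .
$$
Here $u\le w$, and we bound the integrand in three ranges:

- For $r<r_0$, it is at most $\chi(w)+\mathbf 1_{r\ge1/2}N(w)$.
- For $r_0\le r<\frac12$, it is at most $\frac4{25}u-\frac35u\le0$.
- For $r\ge\max\{r_0,\frac12\}$, it is at most $\chi(w)$ by (3).

Hence
$$
J\le\tfrac13+2\chi(w)(r_0+\tfrac12)+2N(w)(r_0-\tfrac12)_+ .
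$$
If $w\le\frac38$, the middle term vanishes, and the last term equals $w(\frac14-w)_+\le\frac1{64}$. If $w=\frac38+e$ with $e>0$, then $r_0<\frac12$ and the last term vanishes. Moreover $r_0\le\frac83(\frac14-e)$, so the middle term is at most $\frac8{25}e(\frac76-\frac83e)\le\frac{49}{1200}$. Both bounds are below $\frac1{24}$, so $J\le\frac38$.

**Preparation for $h>\frac12$.** Let $I=\int_0^hAu$. Applying (4) with $b=h+1$, and then (2), gives
$$
\int_h^\infty g(m,u)\le\int_h^{h+1}\bigl(1-\tfrac85A\bigr)u\le\bigl(1-\tfrac85A(h)\bigr)\tau .
$$
Therefore
$$
J\le\tfrac23h-\tfrac{16}5\bigl[I-(\tfrac58-A(h))\tau\bigr]. \tag{5}
$$
We will repeatedly use the inequality
$$
xy\ge qx+py-pq\qquad\text{whenever }x\le p\text{ and }y\le q. \tag{6}
$$

**Case 2: $\frac12<h\le1$.** We have $A(h)+A(1)\ge2\int_0^1A\ge\frac34$. Also,
$$
h\,(A(1)-A(h))\le\int_0^hm-\int_1^{h+1}m=\int_0^1m-\int_h^{h+1}m\le\tfrac14 .
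$$
Thus $A(1)-A(h)\le\frac12$, and so $A(h)\ge\frac18$.

Let $c$ be the point of $[A(h),A(1)]$ closest to $\frac12$. Either $c\ge\frac12$ or $c=A(1)$, and in both cases $c\ge\frac58-A(h)$. On $[0,h]$, we have $A\le c$ and $u\le1-c$. By (6) and (1),
$$
\begin{aligned}
I&\ge(1-c)\int_0^hA+c\int_1^{h+1}m-c(1-c)h\\
&\ge\tfrac38+c\tau-\int_h^1\bigl[(1-c)A+cm\bigr]-c(1-c)h .
\end{aligned}
$$
The last integrand equals $2c(1-c)+(1-2c)(A-c)$, which is at most $2c(1-c)$ by the choice of $c$. Hence
$$
I\ge\tfrac38+c\tau-c(1-c)(2-h)\ge\tfrac14(h-\tfrac12)+c\tau.
$$
By (5), $J\le\frac25-\frac2{15}h\le\frac13$.

**Case 3: $1<h\le\frac32$.** Let $p=A(1)$ and $q=m(h)$. Then $p,q\ge\frac38$ and $p+q\le1$. Use $u\ge q$ on $[0,h-1]$, inequality (6) on $[h-1,1]$, and $A\ge p$ on $[1,h]$. This gives
$$
I\ge q\int_0^1A+p\int_h^{h+1}m-(2-h)pq\ \ge\ \tfrac38(p+q)-\tfrac{2-h}4(p+q)^2+p\tau .
$$
The first two terms form a concave function of $p+q\in[\frac34,1]$. Evaluating at the endpoints gives
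$$
I\ge\min\bigl\{\tfrac9{64}h,\ \tfrac14(h-\tfrac12)\bigr\}+p\tau.
$$
Since $\frac58-A(h)\le\frac14\le p$, inequality (5) gives $J\le\max\{\frac{13}{60}h,\frac13\}=\frac13$.

**Case 4: $h>\frac32$.** On $[0,h]$, both $A$ and $u$ are at most $\frac58$, because $m(h)\ge\frac38$ and $m(1)\le\frac58$. Moreover,
$$
\int_0^h(A+u)=h-\int_0^1m+\int_h^{h+1}m\ge h-\tfrac14+\tau .
$$
By (6) with $p=q=\frac58$, we get $I\ge\frac{15}{64}h-\frac5{32}+\frac58\tau$. Then (5) gives $J\le\frac12-\frac h{12}\le\frac38$. ∎

For a distance $d$, write $K=(1-d)_+$ and $L=(d-1)_+$. Given a $k$-item set $S$, call an item $x$ *dense* if $K(x,\mu_S)\ge\frac38$.

**Lemma A.2.** *Let $S$ and $T$ be $k$-item sets such that every item of $T\setminus S$ is dense. Then*
$$
L(\mu_T,\mu_T)\le\tfrac38+\tfrac85L(\mu_S,\mu_S).
$$

*Proof.* Write $\mu=\mu_S$ and $\nu=\mu_T$. We may assume $T\ne S$.

**Step 1: Three dense items.** Suppose that $x_1,x_2,x_3$ are dense and have pairwise distances greater than $1$. By averaging, some $z\in S$ has $\sum_iK(x_i,z)\ge\frac98$. Each term is at most $1$, and any two positive terms sum to at most $2-d(x_i,x_j)<1$. So all three terms are positive, and $\sum_id(x_i,z)\le\frac{15}8$. The triangle inequality now gives
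$$
\sum_{i<j}L(x_i,x_j)\le2\cdot\tfrac{15}8-3=\tfrac34 . \tag{7}
$$

**Step 2: Choosing a reference item.** Let $s=|T\setminus S|/k$, and let $\nu_0$ be the restriction of $\nu$ to $T\cap S$. Note that $\nu_0\le\mu$. For $x,y\in T\setminus S$, put
$$
c_x=sL(x,\nu_0),\qquad\Phi(x,y)=s^2L(x,y)+c_x+c_y .
$$
Let $Q$ be the maximum of $\Phi(\alpha,\alpha)$ over distributions $\alpha$ on $T\setminus S$. Taking $\alpha$ uniform shows that $L(\nu,\nu)\le L(\nu_0,\nu_0)+Q$.

We claim that there are a dense item $x$ and a number $h\ge\frac12$ such that
$$
Q\le2c_x+\tfrac12s^2h, \tag{8}
$$
where either $h=\frac12$ or some dense item $y$ has $d(x,y)=h+1$.

Choose a maximizer $\alpha$ with smallest support. If distinct items $x,y$ of the support had $L(x,y)=0$, the objective would be affine in the direction $\delta_x-\delta_y$, and we could shrink the support. Hence distinct items of the support are at distance greater than $1$. First-order optimality also gives $\Phi(x,\alpha)=Q$ for every $x$ in the support.

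If the support is a single item $x$, then $Q=2c_x$, and (8) holds with $h=\frac12$. Otherwise, choose distinct $x,y$ in the support maximizing $\Phi(x,y)$. Since $2Q=\Phi(x,\alpha)+\Phi(y,\alpha)$, some $z$ in the support satisfies $2Q\le\Phi(x,z)+\Phi(y,z)$.

- If $z\in\{x,y\}$, then $2Q\le s^2L(x,y)+4\max\{c_x,c_y\}$. After renaming so that $c_x\ge c_y$, we obtain (8) with $h=\max\{L(x,y),\frac12\}$.
- Otherwise, the choice of $x,y$ and (7) give
$$
2Q\le\tfrac23\bigl[\Phi(x,y)+\Phi(x,z)+\Phi(y,z)\bigr]\le\tfrac12s^2+4\max\{c_x,c_y,c_z\}.
$$
After renaming, we obtain (8) with $h=\frac12$.

**Step 3: Projection to the half-line.** Put $a(z)=d(x,z)$ and $L^a(z,z')=(|a(z)-a(z')|-1)_+$. Then $L^a\le L$, with equality when one argument is $x$. Since $\nu_0\le\mu$,
$$
0\le(L-L^a)(\nu_0,\nu_0)\le(L-L^a)(\mu,\mu).
$$
Thus, for the distribution $\nu'=\nu_0+s\delta_x$, inequality (8) implies
$$
L(\nu,\nu)-\tfrac85L(\mu,\mu)\le L^a(\nu',\nu')+\tfrac12s^2h-\tfrac85L^a(\mu,\mu). \tag{9}
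$$

For $r\ge0$, let $m(r)=\mu\{a>r\}$ and $m'(r)=\nu'\{a>r\}$. Note that $m'(r)\le\min\{m(r),1-s\}$. For $0\le a_1\le a_2$, the number $(a_2-a_1-1)_+$ is the length of $\{r:a_1\le r<a_2-1\}$. Therefore
$$
L^a(\mu,\mu)=\int_0^\infty2(1-m(r))\,m(r+1)\,dr,
$$
and the same formula holds for $\nu'$ and $m'$.

With $b=m'(r+1)$, the integrand for $\nu'$ is at most $2b(1-b)$. For $r>h$, we bound this by $2N(m(r+1))$. For $r\le h$, we use
$$
2b(1-b)+\tfrac12s^2\le2b(1-b)+\tfrac12(1-b)^2\le\tfrac23 .
$$
So the right side of (9) is at most the quantity $J$ of Lemma A.1.

It remains to check the hypotheses of that lemma. Since $x$ is dense, $\int_0^1m=1-K(x,\mu)\le\frac58$. If $h>\frac12$, the dense item $y$ satisfies $d(y,z)\ge|a(z)-h-1|$ for all $z$. Hence
$$
\tfrac38\le K(y,\mu)\le\sum_z\mu(z)\bigl(1-|a(z)-h-1|\bigr)_+=\int_h^{h+1}m-\int_{h+1}^{h+2}m,
$$
which is (1). ∎

The next lemma is stated at scale $1$. It applies at any scale after rescaling $d$.

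**Lemma A.3.** *Suppose that $v(1)\le\frac58$, that $f=F_1(S)>0$, and that every item outside $S$ is dense. Then $S$ is $\frac{8k-8}{8k-5}f$-universal.*

*Proof.* By piecewise-linear interpolation, every profile agrees on the finitely many input distances with a nonnegative combination of the functions $r\mapsto\min\{r,t\}$. It therefore suffices to compare $S$ with an arbitrary $k$-item set $T$ under $E_t=tF_t$, for each $t>0$.

If $t\le1$, then $E_t(S)\ge tf\ge fE_t(T)$.

If $t>1$, apply Lemma A.2 to the distance $\min\{d,t\}$. It satisfies the triangle inequality and has the same function $K$, hence the same dense items. With $L$ defined from this distance, every $k$-item set $U$ satisfies
$$
E_t(U)=F_1(U)+\tfrac k{k-1}L(\mu_U,\mu_U).
$$
Put $\gamma=\frac58+\frac{3k}{8(k-1)}=\frac{8k-5}{8k-8}$. Since $F_1(T)\le\frac58$, $E_t(S)\ge f$, and $\gamma/f\ge\frac85$,
$$
E_t(T)\le\gamma+\tfrac85\bigl(E_t(S)-f\bigr)\le\frac\gamma f\,E_t(S).\qquad∎
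$$

**Proof of Theorem 4.3.** Rescale so that $F_1(S)=v(1)=\frac58$. Replacing $z\in S$ with $x\notin S$ changes $F_1$ by
$$
\binom k2^{-1}\sum_{z'\in S\setminus\{z\}}\bigl(K(z,z')-K(x,z')\bigr).
$$
Averaging over $z$ gives
$$
\frac1k\sum_{z\in S}\bigl[F_1(S-z+x)-F_1(S)\bigr]=\frac2k\bigl[1-F_1(S)-K(x,\mu_S)\bigr]. \tag{10}
$$
The left side is nonpositive because $S$ maximizes $F_1$. So every $x\notin S$ is dense, and Lemma A.3 with $f=\frac58$ completes the proof. ∎

**Proof of Claim 4.4.** Take $k$ items at $-1$, $k$ items at $1$, and $k$ items at distinct points of $[0,\frac1k]$. A distribution $\mu$ on $[-1,1]$ with distribution function $G$ has
$$
d(\mu,\mu)=2\int_{-1}^1G(1-G)\le1,
$$
with equality only if it puts half its mass at each end.

Suppose that $S$ has fractions $\alpha$ and $\beta$ of its items at the two ends, and let $q=\alpha^2+\beta^2$. As $\sigma\to\infty$, its ratio tends to
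$$
d(\mu_S,\mu_S)=2(\alpha+\beta-q)+O(\tfrac1k)\le2(\sqrt{2q}-q)+O(\tfrac1k).
$$
As $\sigma\to0$, its ratio tends to $1-q+O(\frac1k)$. If $q\le3-2\sqrt2$, then $2(\sqrt{2q}-q)\le2\sqrt2-2$. Otherwise $1-q<2\sqrt2-2$. This proves the first assertion.

An ILD-optimal set has $q=\frac12$, and a set with positive dispersion has $\alpha,\beta\le\frac1k$. These give the other two bounds. ∎

**Proof of Claim 4.5.** Take three locations at mutual distance $1$, holding $k$, $k$, and $k/6$ items. Add $k$ central items at mutual distance $\frac16$, each at distance $\frac12$ from the three locations.

Suppose that $S$ has fractions $p=(p_1,p_2,p_3)$ at the three locations and fraction $c$ in the center. Let $p^*=(\frac5{12},\frac5{12},\frac16)$. Expanding around $p^*$ and using $p_3\le\frac16$, we get
$$
d(\mu_S,\mu_S)\le\sum_ip_i(1-p_i)+\frac{c^2}6\le\frac58-\frac{c-c^2}6-\|p-p^*\|^2 .
$$
So the ILD-optimal sets are exactly those with $p=p^*$, and $v(t)=\frac{5k}{8(k-1)t}$ for $t\ge1$. These are therefore the $\frac58$-calibrated sets. As $\sigma\to0$, their ratio tends to $\frac58\cdot\frac k{k-1}$.

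For $\theta\le\frac23$, give the third location $k$ items as well. The same expansion around $(\frac13,\frac13,\frac13)$ shows that the $\theta$-calibrated sets split equally among the three locations. Their ratio tends to $\frac23\cdot\frac k{k-1}$.

For $\theta>\frac23$, let $\pi=\frac k{2(k-1)}$, and define $w\in(0,1)$ by $\pi+(1-\pi)w=\theta$. Take four groups $X,X',Y,Y'$ of $k$ items each. Distinct items within $X\cup X'$, or within $Y\cup Y'$, are at distance $w$. The remaining distances are
$$
d(X,Y)=1,\qquad d(X',Y)=d(X,Y')=1+w,\qquad d(X',Y')=1+2w.
$$
This is a metric with $v(1)=\theta$. A set split equally between $X$ and $Y$ is $\theta$-calibrated and has ILD $\theta$. A set split equally between $X'$ and $Y'$ has ILD $\theta+2\pi w=3\theta-1+O(\frac1k)$. As $\sigma\to\infty$, the limiting ratio is therefore at most $\frac\theta{3\theta-1}+O(\frac1k)\le\frac23+O(\frac1k)$. ∎

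**Proof of Theorem 5.1.** Let $\xi=\eta/3$. Suppose first that, for any given $t$, we can find a set $S$ with $F_t(S)\ge v(t)-\xi$.

Start from the smallest positive distance $t_0$, and consider the scales $t_j=t_0(1+\xi)^j$. At each scale, find such a set. Then apply swaps as long as one increases $F_{t_j}$ by more than $\xi/k$; at most $k$ swaps occur. Call the result $S_j$, and output the first $S_j$ with $F_{t_j}(S_j)\le\frac58-\xi$.

The procedure stops by the time $t_j$ reaches twice the largest distance, so it examines $O_\eta(\log2\Delta)$ scales. It does not stop at $j=0$, because $v(t_0)=1$. At the final scale, $v(t_j)\le\frac58$ and
$$
F_{t_j}(S_j)\ge\frac{v(t_{j-1})}{1+\xi}-\xi\ge\frac58-3\xi .
$$
After rescaling to $t_j=1$, identity (10) shows that each $x\notin S_j$ has $K(x,\mu_{S_j})\ge1-F_1(S_j)-\frac\xi2\ge\frac38$. By Lemma A.3, $S_j$ is $(\rho_k-\eta)$-universal.

It remains to provide the additive approximation. For arbitrary pair weights in $[0,1]$, a $k$-set whose average weight is within $\xi$ of the maximum can be found in time $n^{O(\log n/\xi^2)}$ (Barman [4], in the form of [1, Theorem 7]). This handles general metrics.

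For negative type, we combine sampling, as in [4], with local search on a convex quadratic, as in [8]. Rescale so that $t=1$. By the Weierstrass theorem, fix a polynomial $\sum_jb_jx^j$ that is within $\xi/8$ of $(1+\ln x)_+$ on $(0,1]$. It depends only on $\xi$. Put
$$
B=\sum_j|b_j|,\qquad M=\lceil(16B/\xi)^2\rceil.
$$
If $k<M$, enumerate all $k$-item sets. Assume from now on that $k\ge M$.

Schoenberg's theorem [17] states that $e^{-\lambda d}$ is positive semidefinite for every $\lambda\ge0$ when $d$ has negative type. So with $G_j=e^{-jd}$, the form $\langle\alpha,\beta\rangle=\sum_j|b_j|G_j(\alpha,\beta)$ is positive semidefinite. It takes values in $[0,B]$ on pairs of distributions. Also, $K$ is within $\xi/8$ of $\sum_jb_jG_j$. By the Cauchy–Schwarz inequality, any two distributions satisfy
$$
|K(\alpha,\alpha)-K(\beta,\beta)|\le\tfrac\xi4+\|\alpha-\beta\|\,\|\alpha+\beta\|\le\tfrac\xi4+2\sqrt B\,\|\alpha-\beta\|. \tag{11}
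$$

For each $M$-tuple $R$ of items, let $\mu_R$ be its empirical distribution and put $q(S)=\|\mu_S-\mu_R\|^2\in[0,2B]$. Starting from any $k$-item set, apply swaps as long as one decreases $q$ by more than $B/k^2$. At most $2k^2$ swaps occur. Among the $n^M$ resulting sets, return one with the largest $F_1$.

Let $T$ maximize $F_1$. If $R$ consists of $M$ independent samples from $\mu_T$, then $\mathbb E\,q(T)\le B/M$. Fix a tuple with $q(T)\le B/M$, and let $S$ be the set found for it.

Match $S\setminus T$ with $T\setminus S$. For each matched pair $(z,x)$, the stopping condition and $\|\delta_x-\delta_z\|^2\le2B$ give
$$
\tfrac2k\langle\mu_S-\mu_R,\delta_x-\delta_z\rangle\ge-3B/k^2 .
$$
Summing over at most $k$ pairs yields $2\langle\mu_S-\mu_R,\mu_T-\mu_S\rangle\ge-3B/k$. Hence
$$
\|\mu_T-\mu_S\|^2=q(T)-q(S)-2\langle\mu_S-\mu_R,\mu_T-\mu_S\rangle\le\frac{4B}M .
$$
By (11), $K(\mu_S,\mu_S)$ and $K(\mu_T,\mu_T)$ differ by at most $\xi/2$. Finally, $F_1(U)=\frac k{k-1}\bigl(1-K(\mu_U,\mu_U)\bigr)$ for every $k$-item set $U$, so $F_1(S)\ge v(1)-\xi$. ∎
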